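\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Nt}{\tilde{N}}
\newcommand{\hb}{|h|_\infty}
\newcommand{\ql}{\underline{q}}
\newcommand{\gl}{\underline{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\act}{\mathfrak{A}^N}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{Optimal finite-sample memory and error bounds for adaptive-lag particle smoothing without strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

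\begin{abstract}
The adaptive-lag smoother of Alenl\"ov and Olsson runs one particle estimator for each marginal smoothing distribution and freezes it when a sample variance drops below a tolerance $\eps$. Its limit and memory usage have been described only for infinitely many particles and strongly mixing models, and its bias was left open. We prove that, for every number $N$ of particles and uniformly in time, the expected number of running estimators is $\mathcal{O}(\log(1/\eps))$ and the mean squared error relative to the untruncated smoothing expectation is $\mathcal{O}(\eps+1/N)$. Both orders are optimal. Strong mixing is replaced by a drift condition that can be verified on non-compact spaces, and for the memory bound the data may be random and unbounded. In the strongly mixing case we also find the best leading constant in the memory bound. For data generated by the model, we show that the limiting mean squared bias is at most $\eps$ without any ergodicity assumption.
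\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{state-space} model (SSM) describes a time series $\{Y_t\}_{t\in\mathbb{N}}$ as noisy measurements of a hidden Markov chain $\{X_t\}_{t\in\mathbb{N}}$. Every new measurement carries information about all earlier states. Writing $\phi_{s|t}$ for the law of $X_s$ given $Y_{0:t}=(Y_0,\ldots,Y_t)$, \emph{online marginal smoothing} asks for the vectors
\begin{equation}\label{eq:target}
(\phi_{0|t}h_0,\ldots,\phi_{t|t}h_t),\qquad t\in\mathbb{N},
\end{equation}
of posterior expectations of given functions $h_s$, computed in one pass and with a workload per step that does not grow with $t$.

The \emph{adaptive-lag smoother} of Alenl\"ov and Olsson \cite{AO} updates the $s$th entry of \eqref{eq:target} by a particle method until a sample variance falls below a tolerance $\eps$. Its usefulness depends on how many entries are being updated at any one time and on how much accuracy is lost by stopping. This paper determines the order of both quantities for the algorithm as it is actually run, with finitely many particles.

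\subsection{Previous work}

Fixed-lag particle smoothers \cite{OCDM} stop after a number of steps chosen in advance. The method of \cite{AO} selects this number during the run and bases its updates on the particle-based, rapid incremental smoother (PaRIS) \cite{OW}, which uses $N$ particles and $\Nt$ backward draws per particle. The three theorems of \cite{AO} assume strong mixing, that is, transition and observation densities bounded away from zero and infinity. All three concern the limit $N\to\infty$ at fixed times:
\begin{itemize}
\item the limiting variance criterion decays geometrically \cite[Thm.~4]{AO};
\item the estimator converges to a \emph{truncated} smoothing expectation \cite[Thm.~5]{AO};
\item the limiting number of running estimators is at most $\log(1/\eps)/\log\{1/(\varrho^2\vee\Nt^{-1})\}+\mathcal{O}(1)$, where $\varrho$ is a mixing coefficient \cite[Thm.~6]{AO}.
\end{itemize}
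The dependence of the bias on $\eps$, weaker assumptions, and time-uniform concentration for finite $N$ are listed as open in \cite[Sec.~VII]{AO}.

More is known about algorithms that have no stopping rule. Under strong mixing, forward-filtering backward-smoothing satisfies a time-uniform exponential inequality \cite[Thm.~11]{DGMO}, and Dau and Chopin \cite{DC} proved non-asymptotic stability bounds for the PaRIS. On non-compact spaces, asymptotic variances are controlled in \cite{W,DMO,J}. For time-homogeneous Feynman--Kac models under Lyapunov conditions, time-uniform $L^p$ bounds were obtained in \cite{CDM} and brought to the rate $N^{-1/2}$ by Del Moral, Gerber and Jasra \cite{DGJ}; their bound for genealogical estimates at lag $n$ is of order $\sqrt{(1+n)/N}$. Del Moral and Gerber \cite{DG} give high-probability bounds for time-inhomogeneous particle filters at the rate $N^{-1/2}$, up to logarithmic factors. These two papers allow, respectively, unbounded test functions and unstable dynamics, which we do not consider. We know of no work that treats the random lag of \cite{AO} at finite $N$, or the error it causes.

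\subsection{Our contribution}

We leave the algorithm unchanged. The main results are the following, valid for all $N\geq1$ and $\Nt\geq2$.
\begin{itemize}
\item \emph{Memory} (Theorem~\ref{thm:memory}). Under a drift condition that is weaker than strong mixing, the number of running estimators is $\mathcal{O}(\log(1/\eps))$ in mean, with exponential tails, uniformly in $t$, $N$ and $\Nt$. This covers the linear Gaussian model used in the simulations of \cite{AO}, fed with its own unbounded data.
\item \emph{Error} (Theorem~\ref{thm:error}). When the drift condition holds uniformly along the data, the variance criterion bounds the truncation error at all lags simultaneously, up to a sub-Gaussian term of order $N^{-1/2}$. The mean squared error relative to the true entries of \eqref{eq:target} is therefore $\mathcal{O}(\eps+1/N)$.
\end{itemize}
In addition, Theorem~\ref{thm:criterion} gives the optimal version of \cite[Thm.~4]{AO}, which lowers the leading constant of \cite[Thm.~6]{AO} by a factor of up to two. Theorem~\ref{thm:bias} bounds the limiting bias without any ergodicity. Matching lower bounds are proved in Theorem~\ref{thm:lower}.

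The proofs rest on an inequality for squared differences of PaRIS statistics (Lemma~\ref{lem:pair}). It turns the averaging over $\Nt\geq2$ draws into a penalty on pairs of backward paths. Several other ingredients are borrowed. Penalised kernels on pairs of states were used for filter stability in \cite{KV,DFMP}, and our weight function for them is in the spirit of \cite{HM}. That selection decreases a Lyapunov function ordered oppositely to the likelihood is exploited in \cite{CDM,DGJ}. The localisation of a fixed fraction of the particles appears in \cite{DGJ}, and minorisation on level sets of the likelihood in \cite{DG}. We also use the telescoping decomposition of \cite{DMG}, the unbiasedness computation for backward particle measures of \cite{DDS}, and Hopf's contraction coefficient \cite{Hopf}.

\subsection{Outline}

Section~\ref{sec:prel} fixes the model and Section~\ref{sec:alg} recalls the algorithm. The results are stated in Section~\ref{sec:theory}. Section~\ref{sec:ex} verifies the assumptions for two standard models and gives the lower bounds, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

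\section{Preliminaries}\label{sec:prel}

For a measure $\rho$ and a function $f$ we write $\rho f=\int f\,\rmd\rho$, $\Var_\rho[f]$ for the variance, and $\operatorname{osc}(f)=\sup f-\inf f$. The hidden chain lives on a measurable space $\mathsf{X}$. It has initial law $\chi$ and transition kernel $\Q(x,\rmd z)=q(x,z)\mu(\rmd z)$, and the observation density is $g(x,y)$.

The data may be random, and they need not come from the model. They are adapted to a filtration $\{\HH_t\}$ that is independent of the random numbers used by the algorithm. A \emph{fixed stream} $\{y_t\}$ corresponds to the trivial filtration. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
Each $g(\cdot,Y_t)$ is positive and bounded, and there are positive constants $\bar q$ and $\hb$ such that $q\leq\bar q$ and $\operatorname{osc}(h_t)\leq\hb$ for all $t$.
\end{assumption}

Rescaling a likelihood changes neither the posteriors nor the algorithm, so we put
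\[
g_t=\frac{g(\cdot,Y_t)}{\|g(\cdot,Y_t)\|_\infty},\qquad V_t=-\log g_t\geq0,\qquad \Cs_t(K)=\{x:V_t(x)\leq K\}.
\]
The joint smoothing distribution $\phi_{0:t|t}$ is proportional to $\chi(\rmd x_0)g_0(x_0)\prod_{u=1}^t\Q(x_{u-1},\rmd x_u)g_u(x_u)$. Its marginals are the $\phi_{s|t}$, and $\phi_t=\phi_{t|t}$ is the filter. We let $T_{s|t}(x_t)$ be the conditional expectation of $h_s(x_s)$ given $x_t$ under $\phi_{0:t|t}$, so that $\phi_{s|t}h_s=\phi_tT_{s|t}$.

\section{The adaptive-lag smoother}\label{sec:alg}

The particles $\xi_0^1,\ldots,\xi_0^N$ are independent draws from $\chi$. Set
\[
\omega_t^i=g_t(\xi_t^i),\qquad \Omega_t=\sum_{i=1}^N\omega_t^i,\qquad w_t^i=\frac{\omega_t^i}{\Omega_t},\qquad \phi_t^N=\sum_{i=1}^Nw_t^i\delta_{\xi_t^i}.
\]
Given the past, the $\xi_{t+1}^i$ are independent draws from $\phi_t^N\Q$, whose density is $p_t^N(z)=\sum_jw_t^jq(\xi_t^j,z)$. For each $i$, one then draws $\Nt\geq2$ conditionally independent indices $J_t^{(i,k)}$ from the $i$th row of the stochastic matrix
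\[
\Lambda_t(i,j)=w_t^j\,q(\xi_t^j,\xi_{t+1}^i)/p_t^N(\xi_{t+1}^i).
\]
The statistics attached to the $s$th marginal are
\[
\tau_{s|s}^i=h_s(\xi_s^i),\qquad \tau_{s|t+1}^i=\frac1{\Nt}\sum_{k=1}^{\Nt}\tau_{s|t}^{J_t^{(i,k)}}.
\]
They give an estimate and a variance criterion,
\[
\phi_{s|t}^Nh_s=\sum_iw_t^i\tau_{s|t}^i,\qquad \sigma_{s|t}^{2,N}=\sum_iw_t^i\big(\tau_{s|t}^i-\phi_{s|t}^Nh_s\big)^2,
\]
and we write $\sigma^N_{s|t}$ for the square root of the latter. Updating stops at $\nu_s=\inf\{u\geq s:\sigma_{s|u}^{2,N}<\eps\}$. The output at time $t$ and the number of estimators still running are
\[
\phi_{s|t}^{N,\eps}h_s=\phi_{s|\nu_s\wedge t}^Nh_s,\qquad \act_t=\#\{s\leq t:\nu_s>t\}.
\]
Each running estimator stores $N$ numbers. In the analysis, the statistics are defined by the recursion above after time $\nu_s$ as well.

We use two known limits. For a fixed stream and fixed $s\leq t$, as $N\to\infty$, it holds in probability that $\phi^N_{s|t}h_s\to\phi_{s|t}h_s$ \cite[Cor.~2]{OW} and that \cite[Lemma~3]{AO}
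\begin{equation}\label{eq:limit}
\sigma_{s|t}^{2,N}\to\sigma_{s|t}^{2,\infty}=\Var_{\phi_t}[T_{s|t}]+\sum_{u=s}^{t-1}\Nt^{u-t}\int\{T_{s|u}(x_u)-T_{s|u+1}(x_{u+1})\}^2\,\phi_{0:t|t}(\rmd x_{0:t}).
\end{equation}

\section{Theory}\label{sec:theory}

Our main hypothesis says that the negative log-likelihood is a Lyapunov function for the hidden chain.

\begin{assumption}\label{ass:drift}
There are constants $a\in(0,1)$, $b\geq1$ and $\ql_K\in(0,\bar q]$, $K\geq1$, and an $\{\HH_t\}$-adapted process $b_t\geq1$, such that for all $t$:

(i) $\chi V_0\leq b_0$ and $\Q V_{t+1}\leq aV_t+b_{t+1}$;

(ii) $q\geq\ql_K$ on $\Cs_t(K)\times\Cs_{t+1}(K)$ whenever $K\geq b_{t+1}$;

(iii) $\E[b_0]\leq b$ and $\E[b_{t+1}\mid\HH_t]\leq ab_t+b$.
\end{assumption}

We say that Assumption~\ref{ass:drift} holds \emph{uniformly} if the stream is fixed and $b_t\equiv b$, in which case (iii) is automatic. The letters $C$ and $c$ denote positive constants that depend only on $a$, $b$, $\bar q$ and $\{\ql_K\}$, and that may change from line to line. In particular, they do not depend on $s$, $t$, $N$, $\Nt$, $\eps$ or the $h_s$.

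The strong mixing hypothesis of \cite{AO} implies the next assumption. This in turn implies that Assumption~\ref{ass:drift} holds uniformly, with $b=1\vee\log(1/\gl)$.

\begin{assumption}\label{ass:mix}
The stream is fixed, $q\geq\ql>0$, and $g_t\geq\gl>0$ for all $t$.
\end{assumption}

\subsection{Decay of the sample variance criterion}

Under Assumption~\ref{ass:mix}, the coefficient used in \cite{AO} is $\varrho=1-\ql/\bar q$. Define
\[
\kappa=\frac{\bar q-\ql}{\bar q+\ql}=\frac{\varrho}{2-\varrho},\qquad r=\kappa^2\vee\Nt^{-1},\qquad \psi_N=\frac{\bar q}{\ql\,\gl N\Nt},
\]
\[
\mathbf{M}_N=\begin{pmatrix}\Nt^{-1}&1-\Nt^{-1}\\ \psi_N&\kappa^2\end{pmatrix},\qquad \Gamma_N(n)=(1,0)\,\mathbf{M}_N^n\,(1,\kappa^2)^\intercal.
\]

\begin{theorem}\label{thm:criterion}
Under Assumption~\ref{ass:mix}, for all $N\geq1$ and $s,n\in\mathbb{N}$,
\[
\E\big[\sigma_{s|s+n}^{2,N}\big]\leq\tfrac14\hb^2\,\Gamma_N(n)\leq\tfrac14\hb^2\,(n+1)\big(r+\sqrt{\psi_N}\big)^n.
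\]
Moreover, $\sigma^{2,\infty}_{s|s+n}\leq\frac14\hb^2\Gamma_\infty(n)$, where $\Gamma_\infty(n)=\kappa^{2n}+(1-\kappa^2)\sum_{k=0}^{n-1}\Nt^{k-n}\kappa^{2k}$.
\end{theorem}

The last inequality is an equality, for every $n$, in the model of Section~\ref{sec:binary}.

\subsection{Error of the estimator}

The next result compares the estimate available at an intermediate time $u$ with the posterior expectation given \emph{all} data up to time $t$.

\begin{theorem}\label{thm:error}
Let Assumption~\ref{ass:drift} hold uniformly. For all $N\geq1$, $s\leq t$ and $x\geq0$, with probability at least $1-Ce^{-cNx^2}$,
\begin{equation}\label{eq:cert}
\big|\phi_{s|u}^Nh_s-\phi_{s|t}h_s\big|\leq C\sigma_{s|u}^N\one_{\{u<t\}}+\hb x\qquad\text{for all }u\in\{s,\ldots,t\}.
\end{equation}
Consequently, for all $\eps>0$,
\[
\PP\Big(\big|\phi_{s|t}^{N,\eps}h_s-\phi_{s|t}h_s\big|>C\sqrt\eps+\hb x\Big)\leq Ce^{-cNx^2},\qquad
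\E\Big[\big(\phi_{s|t}^{N,\eps}h_s-\phi_{s|t}h_s\big)^2\Big]\leq C\Big(\eps+\frac{\hb^2}N\Big).
\]
\end{theorem}

If the model is correctly specified, the term $C\eps$ has a counterpart that needs no stability condition and has constant one.

\begin{theorem}\label{thm:bias}
Let the data be generated by the model. Then, for all $s\leq t$ and $\eps>0$,
\[
\limsup_{N\to\infty}\E\Big[\big(\phi_{s|t}^{N,\eps}h_s-\phi_{s|t}h_s\big)^2\Big]\leq\eps.
\]
If Assumption~\ref{ass:drift} also holds, the same is true with $\sup_{t\geq s}$ inserted in front of the expectation.
\end{theorem}

\subsection{Bound on the finite-sample memory requirement}

\begin{theorem}\label{thm:memory}
Let Assumption~\ref{ass:drift} hold. For every $\eps>0$ there is a positive integer $m\leq C\{1+\log^+(\hb^2/\eps)\}$ such that the following hold for all $N\geq1$ and $\Nt\geq2$.

(i) For all $s,t,k\in\mathbb{N}$,
\[
\PP(\nu_s-s>km)\leq2^{-k},\qquad \E[\act_t]\leq2m,\qquad \PP(\act_t\geq km)\leq2^{2-k}.
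\]

(ii) If Assumption~\ref{ass:drift} holds uniformly, then for every integer $T\geq1$,
\[
\PP\Big(\max_{t<T}\act_t>m\Big)\leq CT\exp(-cN\eps/\hb^2).
\]

(iii) Under Assumption~\ref{ass:mix}, if $r<r'<1$ and $4\psi_N\leq(r'-r)^2$, then for all $t$,
\[
\E[\act_t]\leq\frac{\log^+(\hb^2/\eps)}{\log(1/r')}+C(r,r'),
\]
where $C(r,r')$ depends on $r$ and $r'$ only.
\end{theorem}

By (ii), a deterministic cap of the kind obtained in \cite{AO} for $N=\infty$ holds over horizons that are exponentially long in $N\eps$. By (iii), the leading constant for large $N$ is $1/\log(1/r)$. This is strictly smaller than the constant of \cite[Thm.~6]{AO} whenever $\Nt\varrho^2>1$, and the ratio of the two tends to $1/2$ as $\varrho\to1$.

Theorems~\ref{thm:error} and~\ref{thm:memory} also show how to choose the tolerance. With $\eps=\hb^2/N$, the mean squared error is $\mathcal{O}(1/N)$ and on average $\mathcal{O}(1+\log N)$ estimators are running, at all times.

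\section{Examples}\label{sec:ex}

In the first two examples $X_{t+1}=\varphi X_t+\sigma\zeta_{t+1}$, the law $\chi$ is Gaussian, $\sigma,\sigma'>0$, and the $\zeta_t$ and $\zeta'_t$ are independent standard Gaussian variables. Constants in these two examples depend on the model parameters and on the stated bounds for the data.

\subsection{Linear Gaussian SSM}

Let $|\varphi|<1$ and $Y_t=X_t+\sigma'\zeta_t'$, so that $V_t(x)=(x-Y_t)^2/(2\sigma'^2)$. With $d=Y_{t+1}-\varphi Y_t$ and any $a\in(\varphi^2,1)$,
\[
\Q V_{t+1}(x)=\frac{\{\varphi(x-Y_t)-d\}^2+\sigma^2}{2\sigma'^2}\leq aV_t(x)+C(1+d^2).
\]
Also, $|z-\varphi x|\leq C\sqrt K+|d|$ for $(x,z)\in\Cs_t(K)\times\Cs_{t+1}(K)$. Hence Assumption~\ref{ass:drift} holds uniformly for every fixed stream with $\sup_t|y_{t+1}-\varphi y_t|<\infty$.

For data generated by the model, $d=\sigma\zeta_{t+1}+\sigma'\zeta'_{t+1}-\varphi\sigma'\zeta'_t$. Assumption~\ref{ass:drift} then holds with $\HH_t=\sigma(X_{0:t},Y_{0:t})$ and
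\[
b_0=C'(1+X_0^2+\zeta_0'^2),\qquad b_{t+1}=C'(1+\zeta_{t+1}^2+\zeta_{t+1}'^2+a\zeta_t'^2)
\]
for a large constant $C'$, since $\E[b_{t+1}\mid\HH_t]\leq ab_t+3C'$.

\subsection{Stochastic volatility model}

Let $0\leq\varphi<1$ and $Y_t=\sigma'e^{X_t/2}\zeta'_t$. Take a fixed stream with $|y_t|$ bounded away from zero and infinity. Then $x_t^*=\log(y_t^2/\sigma'^2)$ is bounded and $2V_t(x)=x-x_t^*+e^{x_t^*-x}-1$. For $a\in(\varphi,1)$,
\[
2(\Q V_{t+1}-aV_t)(x)\leq C+(\varphi-a)x+Ce^{-\varphi x}-ce^{-x},
\]
which is bounded above. For each $K$, the sets $\Cs_t(K)$ lie in one compact interval. So Assumption~\ref{ass:drift} holds uniformly. Neither this model nor the previous one satisfies Assumption~\ref{ass:mix}.

\subsection{A binary model attaining the bounds}\label{sec:binary}

Let $\mathsf{X}=\{-1,1\}$, let $\chi$ be uniform, and let $h_s(x)=x$, so that $\hb=2$. The observations take values in $\{-1,0,1\}$, and for $\kappa,p\in(0,1)$,
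\[
q(x,z)=(1+\kappa xz)/2,\qquad g(x,0)=1-p,\qquad g(x,\pm1)=p(2\pm x)/4.
\]
Assumption~\ref{ass:mix} holds for every stream, with $\gl=1/3$ and with this value of $\kappa$.

\begin{theorem}\label{thm:lower}
In the binary model, let $\eps\in(0,1]$.

(i) For the stream $y_t\equiv0$, it holds that $\sigma^{2,\infty}_{s|s+n}=\Gamma_\infty(n)$ and
\[
\liminf_{N\to\infty}\E[\act_t]\geq(t+1)\wedge\frac{\log(1/\eps)}{\log(1/r)}.
\]
For the same stream and every even $N$, $\sup_t\act_t=\infty$ almost surely.

(ii) For $\kappa=0.9$ there is a numerical constant $c_0>0$ such that, for all $N\geq1$ and $\Nt\geq2$, the supremum over fixed streams and $s\leq t$ of $\E[(\phi_{s|t}^{N,\eps}h_s-\phi_{s|t}h_s)^2]$ is at least $c_0(\eps+1/N)$.

(iii) If $h_0$ is rescaled and $(\kappa,p,t)$ are chosen suitably, the left-hand side in Theorem~\ref{thm:bias} is arbitrarily close to $\eps$.
\end{theorem}

Thus Theorem~\ref{thm:memory}(iii) cannot hold for all large $N$ with any $r'<r$. Moreover, at finite $N$ there is no almost sure memory bound over an infinite horizon.

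\section{Conclusion}\label{sec:conc}

The adaptive-lag smoother has memory of order $\log(1/\eps)$ and mean squared error of order $\eps+1/N$, for every particle number and uniformly in time. Neither order can be improved, and strong mixing is not needed.

Some restrictions remain. The objective functions are bounded. Theorem~\ref{thm:error} and Theorem~\ref{thm:memory}(ii) need the uniform version of the drift condition, which fails along a typical infinite record from the linear Gaussian model; for such records we have only Theorems~\ref{thm:bias} and~\ref{thm:memory}(i). Our time-uniform results do not cover the stochastic volatility model with unrestricted data. Finally, we count stored statistics and do not analyse the cost of the backward draws, for which see \cite{DC}.

\appendix[Proofs of theorems]

Fix $s$. Except in the proof of Theorem~\ref{thm:lower}, we shift and rescale so that $0\leq h_s\leq1$ and $\hb=1$; this replaces $\eps$ by $\eps/\hb^2$. Write $\tau_u^i=\tau_{s|u}^i\in[0,1]$ for $u\geq s$.

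Let $\F_u$ be generated by $\HH_u$ and by the run of the algorithm up to and including the statistics of time $u$. Let $\G$ be generated by $\HH_\infty$ and the particles of all generations. Given $\G$, all backward indices are independent, with $J_u^{(i,k)}\sim\Lambda_u(i,\cdot)$.

Put $\ell_u=\log(N/\Omega_u)\geq0$. Since $e^{\ell_u}=\phi_u^Ne^{V_u}$ and $e^{-\ell_u}=N^{-1}\sum_ie^{-V_u(\xi_u^i)}$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\phi_u^NV_u\leq\ell_u\leq\frac1N\sum_iV_u(\xi_u^i).
\end{equation}
Under Assumption~\ref{ass:drift} it follows that
\begin{equation}\label{eq:elldrift}
\E[\ell_{u+1}\mid\F_u\vee\HH_\infty]\leq\phi_u^N\Q V_{u+1}\leq a\ell_u+b_{u+1}.
\end{equation}
This includes $u=-1$, with the conventions that $\F_{-1}$ is trivial, $\ell_{-1}=0$ and $\phi_{-1}^N\Q=\chi$.

\subsection{An inequality for pairs}

For $K\geq1$, let $\alpha_K=\ql_K/(2\bar q)\leq1/2$ and
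\[
k_u(x,x',z,z')=1-\alpha_K\one\{b_{u+1}\leq K;\ x,x'\in\Cs_u(K);\ z,z'\in\Cs_{u+1}(K)\}.
\]

\begin{lemma}\label{lem:pair}
Let $P$ and $P'$ be probability measures with densities $p$ and $p'$ with respect to a measure $\rmd z$. Let $Z$ and $Z'$ be the averages of a bounded function $f$ over two independent i.i.d.\ samples of size $\Nt\geq2$ from $P$ and $P'$. Then
\begin{equation}\label{eq:pair0}
(Pf-P'f)^2\leq\E[(Z-Z')^2]\leq\iint\Big\{p(z)p'(z')-\tfrac12\sqrt{p(z)p'(z')\,p(z')p'(z)}\Big\}\{f(z)-f(z')\}^2\,\rmd z\,\rmd z'.
\end{equation}
In particular, under Assumption~\ref{ass:drift}, for all $u\geq s$ and all $i,i'$,
\begin{equation}\label{eq:pair}
\E\big[(\tau_{u+1}^i-\tau_{u+1}^{i'})^2\mid\F_u\vee\G\big]\leq\sum_{j,j'}\Lambda_u(i,j)\Lambda_u(i',j')\,k_u(\xi_u^j,\xi_u^{j'},\xi_{u+1}^i,\xi_{u+1}^{i'})\,(\tau_u^j-\tau_u^{j'})^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\Var_P[f]+\Var_{P'}[f]$. Then
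\[
\E[(Z-Z')^2]=(Pf-P'f)^2+\frac v{\Nt}=\iint p(z)p'(z')\{f(z)-f(z')\}^2\,\rmd z\,\rmd z'-\Big(1-\frac1{\Nt}\Big)v.
\]
Here $1-1/\Nt\geq1/2$, and $v=\iint\frac12\{p(z)p(z')+p'(z)p'(z')\}\{f(z)-f(z')\}^2\,\rmd z\,\rmd z'$. Bounding this arithmetic mean from below by the geometric mean gives \eqref{eq:pair0}.

Inequality \eqref{eq:pair} is trivial for $i=i'$. Otherwise, apply \eqref{eq:pair0} to rows $i$ and $i'$ of $\Lambda_u$. When the indicator in $k_u$ equals one, Assumption~\ref{ass:drift}(ii) gives $\Lambda_u(i,j')\Lambda_u(i',j)\geq(2\alpha_K)^2\Lambda_u(i,j)\Lambda_u(i',j')$, and \eqref{eq:pair} follows.
\end{proof}

\subsection{Three lemmas for the uniform case}\label{sec:lemmas}

In this subsection Assumption~\ref{ass:drift} holds uniformly and $N\geq2$. Define
\[
A=\frac{b+\log4}{1-a},\qquad a'=a+\frac bA<1,\qquad \gamma=(1-a')e^{-2A},\qquad K=\log\frac2{\gamma^2}\geq2A\geq b,
\]
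\[
\alpha=\alpha_K,\qquad \delta=4\alpha^3\gamma^2,\qquad \lambda=1-\frac{\delta}{2(\alpha^{-2}+\delta)}\in(\tfrac12,1),\qquad B=\frac{\alpha^{-2}+\delta}{\gamma^2}.
\]

\begin{lemma}\label{lem:weights}
For all $u$, $\PP(\ell_u>A)\leq Ce^{-cN}$.
\end{lemma}

\begin{proof}
Condition on $\F_u$ and suppose first that $\ell_u\leq A$. By \eqref{eq:elldrift}, $V_{u+1}(\xi_{u+1}^1)$ has mean at most $A-\log4$. By Jensen's inequality, the i.i.d.\ weights $\omega_{u+1}^i\in(0,1]$ therefore have mean at least $4e^{-A}$. The event $\ell_{u+1}>A$ implies $\sum_{i\geq2}\omega_{u+1}^i\leq2(N-1)e^{-A}$. The latter event is independent of $\xi^1_{u+1}$, and by Hoeffding's inequality it has probability at most $\exp\{-8(N-1)e^{-2A}\}$. Moreover, $\ell_{u+1}\leq\log N+V_{u+1}(\xi_{u+1}^1)$.

If instead $\ell_u>A$, then \eqref{eq:elldrift} bounds the conditional mean of $\ell_{u+1}$ by $a'\ell_u$. Hence $x_u=\E[\ell_u\one_{\{\ell_u>A\}}]$ satisfies $x_{-1}=0$ and
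\[
x_{u+1}\leq a'x_u+(A+\log N)\exp\{-8(N-1)e^{-2A}\}.
\]
So $x_u\leq Ce^{-cN}$, and $\PP(\ell_u>A)\leq x_u/A$.
\end{proof}

Fix $t\geq s$. For $0\leq u\leq t$, define the backward functions by $\beta_t=1$, $H_u=g_u\beta_u$ and $\beta_u=\Q H_{u+1}$. The set $\Ds_u=\Cs_u(2A)$ is nonempty because $\sup g_u=1$. Put
\[
\iota_u=\inf_{\Ds_u}\beta_u,\qquad \Psi_u(x,x')=H_u(x)H_u(x')+\delta\iota_u^2,
\]
\[
\mathbf{R}_uF(x,x')=g_u(x)g_u(x')\iint\Q(x,\rmd z)\Q(x',\rmd z')\,k_u(x,x',z,z')F(z,z').
\]
Let $\eta_0=\chi$ and $\eta_{u+1}=\phi_u\Q$ be the exact predictors, and let $\bar H_{u+1}=\phi_u^N\Q H_{u+1}$ for $-1\leq u<t$.

\begin{lemma}\label{lem:backward}
(i) $\iota_u>0$ and $\|\beta_u\|_\infty\leq\iota_u/\alpha$.

(ii) $\eta_uH_u\geq\gamma\iota_u$. On $\{\ell_u\leq A\}$, we have $\phi_u^N\beta_u\geq\iota_u/2$ for $0\leq u\leq t$, and $\bar H_{u+1}\geq\gamma\iota_{u+1}$ for $-1\leq u<t$.

(iii) $\mathbf{R}_u\Psi_{u+1}\leq\lambda\Psi_u$ for $0\leq u<t$.
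\end{lemma}

\begin{proof}
By Markov's inequality, every probability measure $\rho$ satisfies
\begin{equation}\label{eq:mass}
\rho V_u\leq2a'A\quad\Longrightarrow\quad\rho(\one_{\Ds_u}H_u)\geq\gamma\iota_u.
\end{equation}

(i) For $x\in\Ds_u$ we have $\Q V_{u+1}(x)\leq2aA+b\leq2a'A$. Write $\rho_u=\mu(\one_{\Cs_{u+1}(K)}H_{u+1})$. Applying \eqref{eq:mass} to $\Q(x,\cdot)$, and using the bounds on $q$ and $\Ds_u\subset\Cs_u(K)$, we obtain
\begin{equation}\label{eq:iota}
\iota_u\geq\gamma\iota_{u+1},\qquad \bar q\rho_u\geq\gamma\iota_{u+1},\qquad \ql_K\rho_u\leq\iota_u.
\end{equation}
Claim (i) is true for $u=t$. If it is true for $u+1$, then $\iota_u>0$ and
\[
\|\beta_u\|_\infty\leq\bar q\rho_u+e^{-K}\|\beta_{u+1}\|_\infty\leq\frac{\iota_u}{2\alpha}+\frac{\gamma^2\iota_{u+1}}{2\alpha}\leq\frac{\iota_u}\alpha.
\]

(ii) As in \eqref{eq:jensen}, $\phi_uV_u\leq\eta_uV_u$. By induction $\eta_uV_u\leq aA+b=a'A$, so \eqref{eq:mass} applies to $\eta_u$. On $\{\ell_u\leq A\}$ it applies to $\phi_u^N\Q$ at time $u+1$, by \eqref{eq:elldrift}. On the same event, $\phi_u^N(\Ds_u)\geq1/2$ by \eqref{eq:jensen}.

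(iii) For $x\in\Cs_u(K)$, \eqref{eq:iota} gives $\Q(\one_{\Cs_{u+1}(K)}H_{u+1})(x)\geq\ql_K\rho_u\geq2\alpha\gamma\iota_{u+1}$. So if $x,x'\in\Cs_u(K)$, then
\[
\mathbf{R}_u\Psi_{u+1}(x,x')\leq H_u(x)H_u(x')+g_u(x)g_u(x')(\delta-4\alpha^3\gamma^2)\iota_{u+1}^2=H_u(x)H_u(x').
\]
For any other pair, $g_u(x)g_u(x')\leq\gamma^2/2$, and therefore $\mathbf{R}_u\Psi_{u+1}(x,x')\leq H_u(x)H_u(x')+\delta\iota_u^2/2$. In both cases $\mathbf{R}_u\Psi_{u+1}\leq\Psi_u-\delta\iota_u^2/2$. This is at most $\lambda\Psi_u$, because $\Psi_u\leq(\alpha^{-2}+\delta)\iota_u^2$ by (i).
\end{proof}

We now extend the statistics to times before $s$. Let $f_s=h_s$ and, for $0\leq u<s$, let $f_u=\Q(H_{u+1}f_{u+1})/\beta_u$ and $\tau_u^i=f_u(\xi_u^i)\in[0,1]$. For $0\leq u\leq t$ put
\[
W_u^i=\frac{H_u(\xi_u^i)}{\bar H_u},\qquad \bar W_u=\frac1N\sum_iW_u^i,\qquad U_u=\frac{\sum_{i,j}\Psi_u(\xi_u^i,\xi_u^j)(\tau_u^i-\tau_u^j)^2}{\{\sum_iH_u(\xi_u^i)\}^2},
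\]
and for $-1\leq u<t$ put
\[
d_u=\tfrac12\E\big[W_{u+1}^1W_{u+1}^2(\tau_{u+1}^1-\tau_{u+1}^2)^2\mid\F_u\big].
\]
Given $\F_u$, the pairs $(\xi_{u+1}^i,\tau_{u+1}^i)$ are i.i.d.\ and $W_{u+1}^i$ has mean one. By Lemma~\ref{lem:backward},
\begin{equation}\label{eq:B}
W_{u+1}^i\leq B\quad\text{and}\quad\Psi_{u+1}\leq B\bar H_{u+1}^2\qquad\text{on }\{\ell_u\leq A\}.
\end{equation}
For a starting time $u_0\in\{-1,\ldots,s\}$ and $u_0\leq u\leq t$, define the decreasing events
\[
G_u=\{\ell_v\leq A\text{ for }u_0\leq v\leq u\}\cap\{\bar W_v\geq\lambda^{1/4}\text{ for }u_0<v\leq u\}\in\F_u.
\]

\begin{lemma}\label{lem:U}
We have $\PP(G_u^c)\leq C(u-u_0+1)e^{-cN}$, and $U_s\leq C$ on $G_s$. Furthermore, there is $\vartheta>0$, depending only on $\lambda$ and $B$, such that on $G_u$, for $s\leq u<t$ and $0\leq\theta\leq\vartheta N$,
\[
d_u\leq U_u,\qquad \E[\one_{G_{u+1}}U_{u+1}\mid\F_u]\leq\lambda^{1/2}U_u,\qquad \E[\one_{G_{u+1}}e^{\theta U_{u+1}}\mid\F_u]\leq e^{\lambda^{1/4}\theta U_u}.
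\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:weights}, \eqref{eq:B}, Hoeffding's inequality and a union bound. On $G_s$ we have $\sum_iH_s(\xi_s^i)=\Omega_s\phi_s^N\beta_s\geq Ne^{-A}\iota_s/2$, which gives the second claim.

Let $\Xi^{ij}=\Psi_{u+1}(\xi_{u+1}^i,\xi_{u+1}^j)(\tau_{u+1}^i-\tau_{u+1}^j)^2/\bar H_{u+1}^2$. Use \eqref{eq:pair} and integrate over $\xi_{u+1}^1$ and $\xi_{u+1}^2$, whose densities $p_u^N$ cancel the denominators of $\Lambda_u$. Since $\Omega_u\bar H_{u+1}=\sum_iH_u(\xi_u^i)$, Lemma~\ref{lem:backward}(iii) gives
\[
\E[\Xi^{12}\mid\F_u]\leq\frac{\sum_{j,j'}\mathbf{R}_u\Psi_{u+1}(\xi_u^j,\xi_u^{j'})(\tau_u^j-\tau_u^{j'})^2}{(\Omega_u\bar H_{u+1})^2}\leq\lambda U_u.
\]
In particular $d_u\leq U_u$. On $G_{u+1}$,
\[
U_{u+1}=\frac{\sum_{i\neq j}\Xi^{ij}}{(N\bar W_{u+1})^2}\leq\lambda^{-1/2}\hat U,\qquad\text{where }\hat U=\frac{\sum_{i\neq j}\Xi^{ij}}{N(N-1)},
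\]
which proves the bound on the conditional mean.

As in \cite[Sec.~5]{Hoe}, $\hat U$ is an average, over permutations, of means of $n=\lfloor N/2\rfloor\geq N/3$ conditionally independent copies of $\Xi^{12}\in[0,B]$. Choose $\vartheta$ so that $e^y\leq1+\lambda^{-1/4}y$ for $0\leq y\leq3\vartheta\lambda^{-1/2}B$. By Jensen's inequality,
\[
\E\big[e^{\theta\lambda^{-1/2}\hat U}\mid\F_u\big]\leq\E\big[e^{\theta\lambda^{-1/2}\Xi^{12}/n}\mid\F_u\big]^n\leq\big(1+\lambda^{1/4}\theta U_u/n\big)^n\leq e^{\lambda^{1/4}\theta U_u}.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $t=s+n$. Define $\G$-measurable probability vectors by $\pi_t=w_t$ and $\pi_u=\pi_{u+1}\Lambda_u$. We first show that every vector $f$ satisfies
\begin{equation}\label{eq:hopf}
\Var_{\pi_{u+1}}[\Lambda_uf]\leq\kappa^2\Var_{\pi_u}[f].
\end{equation}
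Let $\Lambda_u^*(j,i)=\pi_{u+1}^i\Lambda_u(i,j)/\pi_u^j$ be the adjoint of $\Lambda_u$. Take two rows $P,P'$ of $\Lambda_u$, or two rows of $\Lambda_u^*$, and a nonempty proper set $\mathsf{I}$ of indices. Put $x=\{P(\mathsf{I})P'(\mathsf{I}^c)\}^{1/2}$ and $y=\{P'(\mathsf{I})P(\mathsf{I}^c)\}^{1/2}$. The cross ratios of both matrices are at most $(\bar q/\ql)^2$, so $x\leq(\bar q/\ql)y$. By the Cauchy--Schwarz inequality, $x+y\leq1$. Hence
\[
P(\mathsf{I})-P'(\mathsf{I})=(x+y)^2\,\frac{x-y}{x+y}\leq\kappa.
\]
Both matrices therefore contract oscillations by the factor $\kappa$; this is Hopf's inequality \cite{Hopf}. The eigenvalues of the self-adjoint operator $\Lambda_u^*\Lambda_u$ on the centred vectors of $L^2(\pi_u)$ are thus at most $\kappa^2$, which is \eqref{eq:hopf}.

Let $e_u=\E[\Var_{\pi_u}[\tau_u]\mid\G]$ and, for $u<t$, let $e'_u=\E[\Var_{\pi_{u+1}}[\Lambda_u\tau_u]\mid\G]$. Then $e_s\leq1/4$ and $e_s'\leq\kappa^2/4$. Given $\F_u\vee\G$, the vector $\zeta=\tau_{u+1}-\Lambda_u\tau_u$ has independent centred coordinates with variances $\Var_{\Lambda_u(i,\cdot)}[\tau_u]/\Nt$. By the law of total variance,
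\[
\sum_i\pi_{u+1}^i\E[(\zeta^i)^2\mid\G]=(e_u-e_u')/\Nt.
\]
Cross terms between $\Lambda_u\tau_u$ and $\zeta$ have mean zero, so $e_{u+1}\leq e'_u+(e_u-e_u')/\Nt$. For $u+1<t$, \eqref{eq:hopf} and $\Lambda_{u+1}(i,j)\leq\Nt\psi_N$ give in the same way
\[
e'_{u+1}\leq\kappa^2e'_u+\sum_{i,j}\pi_{u+2}^i\Lambda_{u+1}(i,j)^2\,\E[(\zeta^j)^2\mid\G]\leq\kappa^2e_u'+\psi_Ne_u.
\]
These two inequalities are the rows of $\mathbf{M}_N$. Hence $\E[\sigma^{2,N}_{s|t}\mid\G]=e_t\leq\Gamma_N(n)/4$.

Entrywise, $\mathbf{M}_N\leq r\mathbf{I}+\mathbf{E}$, where $\mathbf{E}=\big(\begin{smallmatrix}0&1\\ \psi_N&0\end{smallmatrix}\big)$ and $\mathbf{E}^2=\psi_N\mathbf{I}$. Put $r_N=r+\sqrt{\psi_N}$. By the binomial theorem and $\binom nk\leq n\binom{n-1}{k-1}$ for $k\geq1$, the first row of $(r\mathbf{I}+\mathbf{E})^n$ is at most $(r_N^n,nr_N^{n-1})$. So $\Gamma_N(n)\leq(n+1)r_N^n$. The last claim follows from \eqref{eq:limit} and bounded convergence, since the recursion with $\psi_N=0$ has the solution $\Gamma_\infty$.
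\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
We may assume that $N\geq2$ and $x\leq1$. Use the notation of Section~\ref{sec:lemmas} with $u_0=(s-N)\vee(-1)$, and let $u_1=(s+N)\wedge t$. Then $u_1-u_0\leq2N$ and $\PP(G_{u_1}^c)\leq Ce^{-cN}$. Define
\[
M_{-1}=\phi_{s|t}h_s,\qquad M_u=\frac{\sum_iH_u(\xi_u^i)\tau_u^i}{\sum_iH_u(\xi_u^i)}\quad(0\leq u\leq t).
\]
Note that $\phi_{s|t}h_s=\eta_u(H_uf_u)/\eta_uH_u$ for $0\leq u\leq s$. For $0\leq u<t$,
\[
\E[H_{u+1}(\xi_{u+1}^1)\tau_{u+1}^1\mid\F_u]=\sum_jw_u^j\beta_u(\xi_u^j)\tau_u^j,
\]
by the definition of $f_u$ if $u<s$ and by that of $\Lambda_u$ if $u\geq s$. Hence, for $-1\leq u<t$,
\begin{equation}\label{eq:centred}
\E[W_{u+1}^1\tau_{u+1}^1\mid\F_u]=M_u,\qquad \E[W_{u+1}^1(\tau_{u+1}^1-M_u)^2\mid\F_u]=d_u.
\end{equation}

\emph{Step 1: times before $s$.} Let $\Delta_u(z,z')=H_u(z)H_u(z')\{f_u(z)-f_u(z')\}^2$. Apply \eqref{eq:pair0} to $f_{u+1}$ and the densities $q(z,\cdot)H_{u+1}/\beta_u(z)$ and $q(z',\cdot)H_{u+1}/\beta_u(z')$. As in the proof of \eqref{eq:pair}, this gives $\Delta_u\leq\mathbf{R}_u\Delta_{u+1}$. Since $\Delta_s\leq\Psi_s$, we get $\Delta_u\leq\lambda^{s-u}\Psi_u$. By \eqref{eq:B}, $d_u\leq B\lambda^{s-u-1}$ on $G_u$ for $u_0\leq u<s$.

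If $u=u_0\geq0$, then on $G_{u_0}$, by Jensen's inequality and Lemma~\ref{lem:backward},
\begin{equation}\label{eq:start}
(M_{u}-\phi_{s|t}h_s)^2\leq\frac{\sum_i\int\Delta_u(\xi_u^i,z)\,\eta_u(\rmd z)}{\Omega_u(\phi_u^N\beta_u)(\eta_uH_u)}\leq C\lambda^N.
\end{equation}
If $u_0=-1$, then $M_{u_0}=\phi_{s|t}h_s$.

\emph{Step 2: the total conditional variance.} By Lemma~\ref{lem:U}, the process
\[
\one_{G_u}\exp\Big(\vartheta N\Big\{U_u+(1-\lambda^{1/4})\sum_{v=s}^{u-1}U_v\Big\}\Big),\qquad s\leq u\leq u_1,
\]
is a supermartingale whose initial value is at most $e^{CN}$. Combine Markov's inequality with $d_v\leq U_v$ and Step~1. This gives a constant $\bar d\geq1$, of the same type as $C$, such that
\begin{equation}\label{eq:totalvar}
\PP\Big(G_{u_1},\ \sum_{v=u_0}^{u_1-1}d_v>\bar d\Big)\leq e^{-N}.
\end{equation}

\emph{Step 3: a maximal inequality.} Work on $G_u$, conditionally on $\F_u$. Let
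\[
S=\frac1N\sum_iW_{u+1}^i(\tau_{u+1}^i-M_u),\qquad R=\frac{S}{\bar W_{u+1}\vee\lambda^{1/4}}.
\]
Then $R=M_{u+1}-M_u$ on $G_{u+1}$. Also $|R|\leq2|S|$ and $|R-S|\leq2|S||\bar W_{u+1}-1|$. By \eqref{eq:B} and \eqref{eq:centred}, $S$ is a mean of $N$ centred i.i.d.\ variables that are bounded by $B$ and have variance at most $Bd_u$. The variance of $\bar W_{u+1}$ is at most $B/N$. By the Cauchy--Schwarz inequality, $|\E[R\mid\F_u]|\leq2B\sqrt{d_u}/N$.

Let $|\theta|\leq N/(2B)$. The bound $e^y\leq1+y+y^2$ for $|y|\leq1$ gives $\E[\cosh(2\theta S)\mid\F_u]\leq e^{4B\theta^2d_u/N}$. Since $e^y\leq1+y+2(\cosh y-1)$ for all real $y$,
\begin{align*}
\E[e^{\theta R}\mid\F_u]&\leq1+\frac{2B|\theta|\sqrt{d_u}}N+2\big(e^{4B\theta^2d_u/N}-1\big)\\
&\leq\exp\Big\{\frac BN\big(2|\theta|\sqrt{d_u}+8\theta^2d_u\big)\Big\}\leq\exp\Big\{\frac BN(1+9\theta^2d_u)\Big\}.
\end{align*}
Therefore $\one_{G_u}\exp\{\theta(M_u-M_{u_0})-\frac BN\sum_{v=u_0}^{u-1}(1+9\theta^2d_v)\}$ is a nonnegative supermartingale. Its maximal inequality, with $\theta=\pm Nx/(18B\bar d)$, yields
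\begin{equation}\label{eq:max}
\PP\Big(G_{u_1},\ \sum_{v=u_0}^{u_1-1}d_v\leq\bar d,\ \max_{u_0\leq u\leq u_1}|M_u-M_{u_0}|>x\Big)\leq2e^{2B}\exp\Big(-\frac{Nx^2}{36B\bar d}\Big).
\end{equation}

\emph{Step 4: comparison with the estimates.} On $G_{u_1}$, for $s\leq u\leq u_1$, Jensen's inequality and Lemma~\ref{lem:backward} give
\[
(M_u-\phi_{s|u}^Nh_s)^2\leq\sum_i\frac{w_u^i\beta_u(\xi_u^i)}{\phi_u^N\beta_u}(\tau_u^i-\phi_{s|u}^Nh_s)^2\leq\frac2\alpha\,\sigma_{s|u}^{2,N}.
\]
The left-hand side vanishes if $u=t$.

If $u_1<t$, then $u_1=s+N$. In that case $M_{u_1}$ and all estimates $\phi_{s|u}^Nh_s$ with $u>u_1$ lie in the convex hull of the $\tau_{u_1}^i$. As $\Psi_{u_1}\geq\delta\iota_{u_1}^2$ and $H_{u_1}\leq\iota_{u_1}/\alpha$, the squared length of this interval is at most $CN^2U_{u_1}$. By Lemma~\ref{lem:U}, $\E[\one_{G_{u_1}}U_{u_1}]\leq C\lambda^{N/2}$. So the probability that $G_{u_1}$ occurs and the length exceeds $N^{-1/2}$ is at most $CN^3\lambda^{N/2}$.

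Together with \eqref{eq:start}--\eqref{eq:max}, this proves \eqref{eq:cert} with $x+C_1N^{-1/2}$ in place of $x$, for a constant $C_1$, with probability at least $1-Ce^{-cNx^2}$. If $x\geq2C_1N^{-1/2}$, apply this to $x/2$. For smaller $x$ the claim is trivial once $C$ is enlarged. The two consequences follow by taking $u=\nu_s\wedge t$ and then integrating over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $\varsigma_u=\Var_{\phi_u}[T_{s|u}]\leq1$ and $s\leq u\leq t$. Given $(X_u,Y_{0:u})$, the state $X_s$ is independent of the later observations. Hence $\phi_{s|t}h_s=\E[T_{s|u}(X_u)\mid Y_{0:t}]$, and by Jensen's inequality
\[
\E\big[(\phi_{s|t}h_s-\phi_{s|u}h_s)^2\mid Y_{0:u}\big]\leq\varsigma_u.
\]
Given $Y_{0:u}$, the event $\{\nu_s=u\}$ is also independent of the later observations. For a fixed $n\geq s$ it follows that
\[
\E\big[(\phi_{s|t}h_s-\phi_{s|\nu_s\wedge t}h_s)^2\one_{\{\nu_s\wedge t\leq n\}}\big]\leq\sum_{u=s}^n\E[\varsigma_u\one_{\{\nu_s=u\}}]\leq\eps+\sum_{u=s}^n\PP\big(\sigma_{s|u}^{2,N}<\eps<\varsigma_u\big).
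\]
The last sum tends to zero as $N\to\infty$, by \eqref{eq:limit} applied conditionally on the data, because $\sigma^{2,\infty}_{s|u}\geq\varsigma_u$. Also, $\max_{s\leq u\leq n}|\phi_{s|u}^Nh_s-\phi_{s|u}h_s|\to0$ in $L^2$ by bounded convergence. Thus
\[
\limsup_{N\to\infty}\ \sup_{t\geq s}\ \E\big[(\phi_{s|t}^{N,\eps}h_s-\phi_{s|t}h_s)^2\one_{\{\nu_s\wedge t\leq n\}}\big]\leq\eps.
\]
Taking $n=t$ proves the first claim. Under Assumption~\ref{ass:drift}, Theorem~\ref{thm:memory}(i), which is proved independently below, gives $\sup_N\PP(\nu_s>n)\to0$ as $n\to\infty$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
(i) Here the data may be random, and $K$ is a new parameter that is chosen below.

\emph{Step 1: a Lyapunov process.} Let $D=2/(1-a)$, $a_1=(1+a)/2$, $\bar L=D(1+D)b$ and $L_u=\ell_u+Db_u\geq1$. By \eqref{eq:elldrift} and Assumption~\ref{ass:drift}(iii),
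\[
\E[L_{u+1}\mid\F_u]\leq a\ell_u+(1+D)(ab_u+b)\leq a_1L_u+(1-a_1)\bar L,
\]
and $\E[L_0]\leq\bar L$. Consequently,
\begin{equation}\label{eq:L}
\E[L_u]\leq\bar L,\qquad \E[L_{u+j}\mid\F_u]\leq a_1^jL_u+\bar L\leq2\bar LL_u.
\end{equation}
Fix $u\geq s$ and $n\geq1$. The event $E=\{\sum_{v=u+1}^{u+n}L_v\leq Kn/16\}$ belongs to $\G$, and $\PP(E^c\mid\F_u)\leq32\bar LL_u/K$.

\emph{Step 2: two backward paths.} Hold the particles fixed. Under an auxiliary law $\PP^*$, let $(I_v)$ and $(I'_v)$ be independent index chains that start from $w_{u+n}$ at time $u+n$ and run back to time $u$ with transition matrices $\Lambda_v$. We have $\sigma_{s|u+n}^{2,N}=\frac12\sum_{i,i'}w_{u+n}^iw_{u+n}^{i'}(\tau_{u+n}^i-\tau_{u+n}^{i'})^2$. Iterating \eqref{eq:pair}, and using $0\leq\tau_u^i\leq1$, we get
\begin{equation}\label{eq:paths}
\E\big[\sigma_{s|u+n}^{2,N}\mid\F_u\vee\G\big]\leq\frac12\E^*\Big[\prod_{v=u}^{u+n-1}k_v\big(\xi_v^{I_v},\xi_v^{I_v'},\xi_{v+1}^{I_{v+1}},\xi_{v+1}^{I'_{v+1}}\big)\Big].
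\end{equation}
Let $\Sigma=\sum_{v=u+1}^{u+n}V_v(\xi_v^{I_v})$, and define $\Sigma'$ likewise. Suppose that $E$ occurs and that $\Sigma,\Sigma'\leq Kn/8$. Each path is then outside $\Cs_v(K)$ for at most $n/8$ of the times $v\in\{u+1,\ldots,u+n\}$, and each such time affects at most two factors. Moreover, $b_v>K$ for at most $n/16$ of these times. So at least $n-1-n/2-n/16\geq n/4-1$ factors in \eqref{eq:paths} equal $1-\alpha_K$.

To control $\Sigma$, use the identity $w_v^ie^{V_v(\xi_v^i)}=e^{\ell_v}/N$. It gives
\[
\E^*[e^\Sigma]=Z\exp\Big(\sum_{v=u+1}^{u+n}\ell_v\Big),\qquad Z=\sum_{i_u,\ldots,i_{u+n}}w_u^{i_u}\prod_{v=u}^{u+n-1}\frac{q(\xi_v^{i_v},\xi_{v+1}^{i_{v+1}})}{Np_v^N(\xi_{v+1}^{i_{v+1}})}.
\]
Each $\xi_{v+1}^i$ has conditional density $p_v^N$. Integrating out the generations one at a time, starting from the last, therefore gives $\E[Z\mid\F_u]\leq1$. On $E$, Markov's inequality yields $\PP^*(\Sigma>Kn/8)\leq e^{-Kn/16}Z$, and the same holds for $\Sigma'$. Since $\alpha_K\leq1/2$, the right-hand side of \eqref{eq:paths} is at most $(1-\alpha_K)^{n/4}+e^{-Kn/16}Z$ on $E$. Hence the event $F_u=\{\sigma_{s|u+n}^{2,N}\geq\eps\}$ satisfies
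\[
\PP(F_u\mid\F_u)\leq\frac{32\bar LL_u}K+\frac{(1-\alpha_K)^{n/4}+e^{-Kn/16}}\eps.
\]

\emph{Step 3: repeated trials.} Take $K=256\bar L^2$. Choose $n\leq C\{1+\log^+(1/\eps)\}$ so that the last fraction and $a_1^n$ are both at most $1/(8\bar L)$. Then $\PP(F_u\mid\F_u)\leq L_u/(4\bar L)$. Since $F_u\in\F_{u+n}$, \eqref{eq:L} gives
\[
\E[\one_{F_u}L_{u+2n}\mid\F_u]\leq a_1^n\,\E[L_{u+n}\mid\F_u]+\bar L\,\PP(F_u\mid\F_u)\leq L_u/2.
\]
The event $\{\nu_s>s+2nj\}$ is contained in $\bigcap_{i=0}^{j-1}F_{s+2ni}$, and $L\geq1$. So this event has probability at most $\bar L2^{-j}$. For any integer $m\geq2n\lceil\log_2(2\bar L)\rceil$, it follows that $\PP(\nu_s-s>km)\leq2^{-k}$ for all $s$ and $k$.

Summing over $s$, the expected number of indices $s\leq t-km$ with $\nu_s>t$ is at most $m2^{1-k}$. For $k=0$ this says that $\E[\act_t]\leq2m$. There are at most $km$ other indices, so Markov's inequality gives $\PP(\act_t\geq(k+1)m)\leq2^{1-k}$. This proves (i).

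(ii) If $\eps>1$, then $\nu_s=s$ for all $s$. If $N\eps\leq1$, the bound is trivial for large $C$. So assume that $1/N<\eps\leq1$, and use Section~\ref{sec:lemmas} with $u_0=s$ and $t=s+m$. Since $H_t=g_t$, we have $U_t\geq2\sigma_{s|t}^{2,N}$. Iterating the last inequality of Lemma~\ref{lem:U} gives
\[
\E[\one_{G_t}e^{\vartheta NU_t}]\leq\exp(C\vartheta N\lambda^{m/4}).
\]
Choose $m\leq C\{1+\log^+(1/\eps)\}$ large enough for (i), and so that the right-hand side is at most $e^{\vartheta N\eps}$. This choice does not depend on $N$. In the present case $m\leq C(1+\log N)$, so
\[
\PP(\nu_s>s+m)\leq e^{-\vartheta N\eps}+C(m+1)e^{-cN}\leq Ce^{-cN\eps}.
\]
If $\nu_s\leq s+m$ for all $s<T$, then $\act_t\leq m$ for all $t<T$. A union bound proves (ii).

(iii) We have $r+\sqrt{\psi_N}\leq(r+r')/2$. By Theorem~\ref{thm:criterion} and Markov's inequality, $\PP(\nu_s>t)\leq1\wedge\{C'(r')^{t-s}/\eps\}$, where $C'$ depends on $r$ and $r'$ only. Summing over $s$ gives the claim.
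\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) With $y_t\equiv0$, the smoothing law is that of the stationary chain, and $T_{s|u}(x)=\kappa^{u-s}x$. The first term of \eqref{eq:limit} is $\kappa^{2(t-s)}$ and the $u$th integral is $\kappa^{2(u-s)}(1-\kappa^2)$. So $\sigma^{2,\infty}_{s|s+n}=\Gamma_\infty(n)$. We have $\Gamma_\infty(n)\geq\kappa^{2n}$, and the matrix form shows that $\Gamma_\infty(n)\geq\Nt^{-n}$. Hence every $s\leq t$ with $r^{t-s}>\eps$ satisfies $\PP(\nu_s>t)\to1$, which gives the lower bound.

Now let $N$ be even. Consider a run of $j$ generations in which each generation is split evenly between $-1$ and $1$, and every backward draw within the run selects a particle of the same sign. Given the past, such a run has probability at least $c_1^j$, where $c_1>0$ depends on $\kappa$, $N$ and $\Nt$ only. Runs of every length therefore occur almost surely. For $s\leq u$ within a run, $\tau_{s|u}^i=\xi_u^i$ and $\sigma_{s|u}^{2,N}=1\geq\eps$. At the end of the run at least $j$ estimators are running.

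(ii) For $s=t=0$ and $y_0=0$, the mean squared error is $1/N$. It is therefore enough to prove a lower bound of order $\eps$ when $\eps\geq1/N$ and $N$ exceeds a numerical constant.

Here $2\psi_N\leq57/N$, and $1+\Nt^{-1}\leq2\kappa^2$. So $\mathbf{M}_N(2,1)^\intercal\leq(\kappa^2+57/N)(2,1)^\intercal$, and Theorem~\ref{thm:criterion} gives $\E[\sigma_{0|n}^{2,N}]\leq2(\kappa^2+57/N)^n$. Let $n$ be the least integer with $\kappa^{2n}\leq\eps/8$. Then $n=\mathcal{O}(\log N)$, so for large $N$ the last bound is at most $4\kappa^{2n}\leq\eps/2$. Thus $\PP(\nu_0\leq n)\geq1/2$.

Consider the two streams with $y_0=\cdots=y_n=0$ and $y_{n+1}=\pm1$. Their targets are $\phi_{0|n+1}h_0=\pm\kappa^{n+1}/2$. Run the algorithm on both with the same random numbers. On $\{\nu_0\leq n\}$ the two outputs coincide. The average of the two mean squared errors is therefore at least $\kappa^{2n+2}/8\geq\kappa^4\eps/64$.

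(iii) Take $h_0(x)=\theta x$ with $\theta^2<\eps$, so that $\nu_0=0$. As $N\to\infty$, the mean squared error tends to
\[
\E[(\phi_{0|t}h_0-\phi_0h_0)^2]=\theta^2\big(\E\big[\E[X_0\mid Y_{0:t}]^2\big]-p/4\big).
\]
For fixed $t$, the expectation on the right is continuous in $\kappa\in(0,1]$. At $\kappa=1$, the observations are i.i.d.\ given $X_0$, with mean $pX_0/2$, so this expectation tends to one as $t\to\infty$. Now choose $\theta^2$ close to $\eps$ and $p$ small, then $t$ large, and finally $\kappa$ close to one.
\end{proof}

\end{document}
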